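\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}

\newcommand{\HK}{\mathcal H_K}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Stability-compatible kernels:\\ a short proof by orthogonality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A kernel on the positive integers is stability-compatible if it is the
covariance of a zero-mean process whose paths are absolutely summable with
probability one. Pillonetto and Bisiacco proved that this happens exactly when
the summable elements of the reproducing kernel Hilbert space are dense in it.
We give a simpler proof of their theorem, with no additional assumption.
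The original argument obtains density by constructing an approximating sequence
for each vector. We show instead, with a single test vector, that only zero is
orthogonal to all the summable elements. This removes the truncation and all the
convergence arguments that follow from it. The same computation determines, for
an arbitrary kernel, how much of the covariance can be carried by stable paths.
\end{abstract}

\section{Introduction}

In regularized system identification, prior knowledge about an impulse response
is expressed through a kernel $K$ \citep{PDN}. The kernel can be read as a
hypothesis space, its reproducing kernel Hilbert space (RKHS) $\HK$
\citep{Aronszajn}, or as the covariance of a random impulse response. In discrete
time, BIBO stability means that the response lies in $\ell_1$, and each reading
leads to its own requirement on $K$. The first asks that $\HK\subset\ell_1$
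\citep{BP}. The second, for a Gaussian prior, amounts to
$\sum_n\sqrt{K(n,n)}<\infty$ \citep{KS}.

Non-Gaussian priors allow more kernels. Building on the sample-path results of
Luki\'c and Beder \citep{LB}, which cover the case $\HK\subset\ell_1$, one may
ask which covariances admit any law at all with stable paths. Pillonetto and
Bisiacco \citep[Theorem~1]{PB} answered this question: such a law exists if and
only if $\HK\cap\ell_1$ is dense in $\HK$. Theirs is the only proof we know. Its
larger part concerns necessity. An element of $\HK$ is represented by a random
variable, which is truncated, projected and carried back to $\HK$, and the
resulting sequence is shown to be stable and to converge.

We prove necessity without approximating. Given a vector $h$ orthogonal to
$\HK\cap\ell_1$, we divide the random variable representing it by $1+\|g\|_1$,
where $g$ is the random path. This produces one stable element of $\HK$, and its
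inner product with $h$ is positive unless $h=0$. The weight is borrowed from a
textbook proof that multiplication by a finite measurable function is densely
defined on $L^2$; see \citep[Chapter~12]{Grubb} for these operators. Like
\citep{PB}, we use the classical isometry between an RKHS and the span of a
process \citep{Wahba}, and we bound an $\ell_1$ norm by Tonelli's theorem. For
sufficiency we retain the construction of \citep{PB}, with explicit
probabilities, and claim no new idea.

Section~\ref{sec:setting} fixes the notation, and Section~\ref{sec:main} contains
the complete proof and a comparison with the original one.
Section~\ref{sec:beyond} applies the same computation to kernels that are not
stability-compatible. Section~\ref{sec:conclusions} concludes.

\section{Kernels and stable realizations}
\label{sec:setting}

Throughout, $\mathbb N=\{1,2,\ldots\}$ and
$K:\mathbb N\times\mathbb N\to\mathbb R$ is symmetric and positive semidefinite.
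Its RKHS $\HK$ is the Hilbert space of real sequences that contains the sections
$K_n=K(\cdot,n)$ and satisfies
\[
    h(n)=\langle h,K_n\rangle,\qquad h\in\HK,\quad n\in\mathbb N.
\]
Inner products and norms without a subscript are those of $\HK$. Only zero is
orthogonal to all the sections, so their span is dense and $\HK$ is separable.
For any real sequence $x$ we write $\|x\|_1=\sum_n|x_n|\in[0,\infty]$.

\begin{definition}[Stability-compatible kernel \citep{PB}]
A \emph{realization} of $K$ is a sequence $g=(g_n)_{n\ge1}$ of square-integrable
random variables on a probability space $(\Omega,\mathcal F,\mathbb P)$ with
$\E[g_n]=0$ and $\E[g_ig_j]=K(i,j)$. We call $K$ \emph{stability-compatible} when
some realization has $\|g\|_1<\infty$ almost surely.
\end{definition}

No moment of the random variable $\|g\|_1$ is assumed finite. For every
realization and every finitely supported real sequence $(a_n)$,
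\[
    \E\Big[\Big(\sum_n a_ng_n\Big)^2\Big]
    =\sum_{i,j}a_ia_jK(i,j)
    =\Big\|\sum_n a_nK_n\Big\|^2 .
\]
Hence $K_n\mapsto g_n$ extends, by linearity and continuity, to an isometry
$\I:\HK\to L^2(\Omega)$. We denote its adjoint by $\I^*:L^2(\Omega)\to\HK$.

\section{Characterization by orthogonality}
\label{sec:main}

\begin{theorem}[Pillonetto and Bisiacco \citep{PB}]
\label{thm:main}
The kernel $K$ is stability-compatible if and only if $\HK\cap\ell_1$ is dense in
$\HK$ for the RKHS norm.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $g$ be a realization with $\|g\|_1<\infty$ almost surely,
and let $h\in\HK$ be orthogonal to the linear subspace $\HK\cap\ell_1$. It
suffices to show that $h=0$. Put
\[
    Y=\I h,\qquad Z=\frac{Y}{1+\|g\|_1},\qquad f=\I^*Z\in\HK ,
\]
where $Z\in L^2(\Omega)$ because $|Z|\le|Y|$. Since
$f(n)=\langle\I^*Z,K_n\rangle=\E[Zg_n]$, Tonelli's theorem gives
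\begin{equation}
    \|f\|_1\le\E\big[\,|Z|\,\|g\|_1\big]\le\E|Y|<\infty .
    \label{eq:stable}
\end{equation}
Thus $f\in\HK\cap\ell_1$, and so
\begin{equation}
    0=\langle f,h\rangle=\E[ZY]=\E\left[\frac{Y^2}{1+\|g\|_1}\right].
    \label{eq:test}
\end{equation}
The denominator is almost surely finite. Therefore $Y=0$ almost surely, and
$\|h\|^2=\E[Y^2]=0$.

\smallskip
\emph{Sufficiency.} If $\HK\cap\ell_1$ is dense, Gram--Schmidt turns a countable
dense subset of it into an orthonormal basis $\phi_1,\phi_2,\ldots$ of $\HK$
contained in $\ell_1$. If this list is finite or empty, continue it with zeros.
On $\Omega=\mathbb N\times\{-1,1\}$ set
\begin{equation}
    \mathbb P\{(r,\varepsilon)\}=2^{-r-1},\qquad
    g(r,\varepsilon)=\varepsilon\,2^{r/2}\phi_r .
    \label{eq:atom}
\end{equation}
Every path lies in $\ell_1$, and Parseval's identity gives
\[
    \E[g_ig_j]=\sum_r\phi_r(i)\phi_r(j)
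    =\sum_r\langle\phi_r,K_i\rangle\langle\phi_r,K_j\rangle=K(i,j).
\]
Here the case $i=j$, whose terms are nonnegative, shows that
$g_i\in L^2(\Omega)$ and so justifies the other cases. The mean is zero by
symmetry in $\varepsilon$.
\end{proof}

\paragraph{Comparison with the original proof}
The necessity proof in \citep{PB} starts from an arbitrary $h$, sets $Y=\I h$,
and has four steps.
\begin{enumerate}
    \item It truncates $Y$ to the events $\{|Y|\le m,\ \|g\|_1\le m\}$, obtaining
    variables $Z_m$.
    \item It proves that $Z_m\to Y$, first almost surely and then in $L^2$ by
    dominated convergence.
    \item It projects $Z_m$ onto the closed span of the process, applies
    $\I^{-1}$, and follows the convergence through both maps.
    \item It computes the coordinates of the resulting vectors and bounds their
    $\ell_1$ norms by $m^2$.
\end{enumerate}
The two maps in step~3 compose to $\I^*$, so using the adjoint saves only
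bookkeeping, and step~4 corresponds to \eqref{eq:stable}. The real saving is that
step~1, step~2 and the convergence in step~3 are replaced by the identity
\eqref{eq:test}. A cutoff discards part of the probability space, which must then
be recovered by letting $m$ grow. The weight $1/(1+\|g\|_1)$ controls the path
norm as well, but it is almost surely positive, so it has to be applied only once.

\section{Kernels that are not stability-compatible}
\label{sec:beyond}

Almost-sure stability was needed only to conclude from \eqref{eq:test} that $Y$
vanishes on the whole probability space. The argument therefore gives information
about every kernel. Let $M$ be the closure of $\HK\cap\ell_1$ in $\HK$, let $P$ be
the orthogonal projection onto $M$, and define
\[
    K_{\rm s}(i,j)=\langle PK_i,PK_j\rangle .
\]
This kernel is an analogue of Simon's regular part of a quadratic form
\citep{Simon}. It is the largest contribution that stable paths can make to the
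covariance.

\begin{proposition}
\label{prop:part}
Let $g$ be any realization of $K$, and let $A=\{\|g\|_1<\infty\}$. Then
\begin{equation}
    \E\Big[\mathbf 1_A\Big(\sum_n a_ng_n\Big)^2\Big]
    \le\sum_{i,j}a_ia_jK_{\rm s}(i,j)
    \label{eq:part}
\end{equation}
for every finitely supported real sequence $(a_n)$. Some realization attains
equality for all such sequences.
\end{proposition}

\begin{proof}
For $h\in M^\perp$, define $Y$, $Z$ and $f$ as in Theorem~\ref{thm:main}, with
$Z=0$ outside $A$. Then \eqref{eq:stable} and \eqref{eq:test} hold with the
expectations taken over $A$, so $\I h=0$ almost surely on $A$. Apply this to
$h=k-Pk$, where $k=\sum_na_nK_n$. It follows that $\sum_na_ng_n=\I Pk$ almost
surely on $A$. The left side of \eqref{eq:part} is thus at most
$\E[(\I Pk)^2]=\|Pk\|^2$, which is the right side.

For equality, choose by Gram--Schmidt an orthonormal basis of $M$ contained in
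$\ell_1$, and adjoin an orthonormal basis of $M^\perp$. No adjoined vector is
summable, since it would then belong to $M\cap M^\perp$. Enumerate the union as
$(\phi_r)$, continuing with zeros if necessary. As before, \eqref{eq:atom} defines
a realization of $K$. Its path is summable exactly when $\phi_r\in M$, so the left
side of \eqref{eq:part} equals
$\sum_{r:\,\phi_r\in M}\langle k,\phi_r\rangle^2=\|Pk\|^2$.
\end{proof}

\paragraph{Rank-one perturbations of white noise}
The kernel $K(i,j)=\delta_{ij}+u_iu_j$ is shown in \citep{PB} to be
stability-compatible for $u_n=1/n$. Suppose instead that $u\notin\ell_2$. The
sequences $x+cu$, with $x\in\ell_2$ and $c\in\mathbb R$, then form a Hilbert space
with squared norm $\|x\|_2^2+c^2$. It contains $K_n=e_n+u_nu$, where $e_n$ is the
$n$th unit sequence, and $\langle x+cu,K_n\rangle=x_n+cu_n$. Hence this space is
$\HK$. A summable element must have $c=0$, so $M=\ell_2$ and
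$K_{\rm s}(i,j)=\delta_{ij}$. Thus $K$ is not stability-compatible, and in every
realization the stable paths contribute at most $1$ to the variance $1+u_n^2$ of
$g_n$.

\section{Conclusions}
\label{sec:conclusions}

The necessity of the density condition of Pillonetto and Bisiacco follows from two
properties of the weight $1/(1+\|g\|_1)$. It is small enough to produce a stable
element of the RKHS, and it is positive on every stable path. Together with the
random choice of a rescaled basis vector, these properties prove the full
characterization. When the density condition fails, they give the sharp bound of
Proposition~\ref{prop:part}.

\begin{thebibliography}{9}

\bibitem{Aronszajn}
N.~Aronszajn.
Theory of reproducing kernels.
\emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

\bibitem{BP}
M.~Bisiacco and G.~Pillonetto.
On the mathematical foundations of stable RKHSs.
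\emph{Automatica}, 118:109038, 2020.

\bibitem{Grubb}
G.~Grubb.
\emph{Distributions and Operators}.
Springer, 2009.

\bibitem{KS}
M.~Khosravi and R.~S. Smith.
Diagonally square root integrable kernels in system identification.
Preprint, 2023.

\bibitem{LB}
M.~N. Luki\'c and J.~H. Beder.
Stochastic processes with sample paths in reproducing kernel Hilbert spaces.
\emph{Transactions of the American Mathematical Society}, 353:3945--3969, 2001.

\bibitem{PB}
G.~Pillonetto and M.~Bisiacco.
Stability-compatible kernels: beyond Gaussianity for impulse response estimation.
arXiv:2611.24272, 2026.

\bibitem{PDN}
G.~Pillonetto and G.~De~Nicolao.
A new kernel-based approach for linear system identification.
\emph{Automatica}, 46(1):81--93, 2010.

\bibitem{Simon}
B.~Simon.
A canonical decomposition for quadratic forms with applications to monotone
convergence theorems.
\emph{Journal of Functional Analysis}, 28:377--385, 1978.

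\bibitem{Wahba}
G.~Wahba.
\emph{Spline Models for Observational Data}.
SIAM, 1990.

\end{thebibliography}

\end{document}
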